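\documentclass[a4paper]{article}

\usepackage{amsthm,amssymb,amsmath,stmaryrd}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newtheorem{fact}{Fact}

\newcommand{\DPS}{\mathsf{DPS}}
\newcommand{\conwon}{\mathsf{ConWON}}
\newcommand{\Tower}{\mathsf{TOWER}}
\newcommand{\tow}{\mathrm{tow}}
\newcommand{\Max}{\mathrm{Max}}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\MM}{\mathtt{M}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\dn}{{\downarrow}}
\newcommand{\rb}[1]{\llbracket #1 \rrbracket}
\newcommand{\rd}[1]{\langle\!\langle #1 \rangle\!\rangle}
\newcommand{\Hor}{\mathsf{Hor}}
\newcommand{\Ver}{\mathsf{Ver}}
\newcommand{\aux}{\mathsf{aux}}
\newcommand{\wit}{\mathsf{wit}}
\newcommand{\stp}{\mathsf{top}}
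\newcommand{\sbt}{\mathsf{bot}}
\newcommand{\is}{\mathit{is}}
\newcommand{\within}{\mathit{in}}

\title{The logic of right-nested conditionals based on \\ update of finite premise sets is $\Tower$-complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent Premise semantics evaluates a conditional by adding its antecedent to the maximal sets of premises that are consistent with it. Lewis showed that this is equivalent to ordering semantics. Ju proposed a logic whose antecedents update a sequence of defaults, reduced its nested conditionals to flat ones, and pointed out that premise semantics is not dynamic in this way. We study premise semantics made dynamic: consequents are evaluated against the revised premise sets. Premise sets are finite and unordered, antecedents are propositional, and consequents are arbitrary. We prove that the resulting logic is decidable and $\Tower$-complete, so it has no elementary decision procedure. No fixed depth of nesting exhausts its expressive power, and some short satisfiable formulas require a tower of exponentials of premises. The proofs rest on a representation theorem, which replaces Lewis's orderings of worlds by orderings of information states.

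\medskip

\noindent \textbf{Keywords:} Nested conditionals; Premise semantics; Context update; Iterated base revision; Decidability
\end{abstract}

\section{Introduction}

\subsection{Premise semantics}

According to \emph{premise semantics}, due to Veltman \cite{Vel76} and Kratzer \cite{Kra81}, a conditional is judged against a set of background premises. We keep as many premises as the antecedent allows, add the antecedent, and ask whether the consequent follows. There may be several ways to do this, and the consequent has to follow on each of them.

A premise set also orders the possible worlds: one world is at least as good as another if it satisfies all the premises that the other satisfies. Lewis \cite{Lew81} used this to show that premise semantics and \emph{ordering semantics} are equivalent. The logics of orderings are well understood. Friedman and Halpern \cite{FH94} located their satisfiability problems between $\mathsf{NP}$ and $\mathsf{EXPTIME}$.

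\subsection{Nested conditionals and context update}

A conditional is \emph{right-nested} if its consequent contains a conditional, as in the following sentence:

\begin{itemize}
\item[(1)] \textit{If only Bob were on duty, then if Bob were off duty after all, Ann \textbf{should} be on duty.}
\end{itemize}

\noindent The second supposition is made in a context that the first one has changed. Ju \cite{Ju22} builds his logic $\conwon$ of conditional weak ontic necessity on this idea. In the form of his semantics that he uses for technical work, a context is a sequence of defaults, and an antecedent is put at its front. He proves that every nested formula is then equivalent to a flat one.

Ju presents his theory as a combination of premise semantics and update semantics. However, it does not use maximal consistent sets. It reads the defaults in order and stops at the first conflict. In his comparison with Kratzer \cite[Section 4.3]{Ju22}, he names two differences: his premises are ordered, and they change during evaluation.

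\subsection{Dynamic premise semantics}

What happens if we adopt the second change alone? Kratzer's operation already returns premise sets, so we can pass them on to the consequent. We call this \emph{dynamic premise semantics}.

The operation is familiar in computer science, from the database updates of Fagin, Kuper, Ullman and Vardi \cite{FKUV86} and from Ginsberg's counterfactuals \cite{Gin86}. Eiter and Gottlob \cite{EG96} showed that evaluating right-nested counterfactuals with negation over a \emph{given} knowledge base is $\mathsf{PSPACE}$-complete. We ask for the \emph{logic}: which formulas hold whatever the premises are? To our knowledge, even its decidability has not been established. The difficulty is that premises need not be expressible with the atoms of the formula, so the formula puts no evident bound on their number.

\subsection{Our work}

We use Ju's language, in which antecedents are propositional, and we keep his assumption that contexts are finite. Let $\tow(0)=1$ and $\tow(k+1)=2^{\tow(k)}$. We prove the following.

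\begin{itemize}
\item The logic of dynamic premise semantics is decidable and $\Tower$-complete (Theorem \ref{thm:main}). This remains so if the initial premises must be true, or if antecedents get the highest priority (Theorem \ref{thm:variants}). By contrast, satisfiability in Ju's sequence semantics is $\mathsf{NP}$-complete.
\item There are satisfiable formulas of length polynomial in $k$ that require at least $\tow(k)-1$ premises (Theorem \ref{thm:many}).
\item Nested conditionals cannot be reduced to any fixed depth (Theorem \ref{thm:depth}).
\item Iterated retraction of premises has exactly the logic of minimal descent in finite partial orders of information states (Theorem \ref{thm:rep}). This takes the place of Lewis's equivalence, and both complexity bounds use it.
\end{itemize}

Section \ref{sec:approach} explains the ideas informally. Section \ref{sec:theory} gives the definitions and results. Section \ref{sec:comparisons} relates them to earlier work, and Section \ref{sec:forward} lists open questions. The longer proofs are in Appendix \ref{sec:proofs}.

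\section{Our approach to nested conditionals}
\label{sec:approach}

An agent holds finitely many premises. When she makes a supposition, she gives up as little as possible. What she has given up is unavailable for the suppositions made within this one.

\begin{example} \label{ex:duty}
Two agents both expect Ann to be on duty and expect Bob to be on duty. The second also holds, as a separate premise, that at least one of them is on duty. Both suppose that only Bob is on duty, and so they drop the premise about Ann. Then they suppose that Bob is off duty after all. The first agent has no premise left. The second still has her separate premise, so she accepts Sentence (1).
\end{example}

The two agents order the worlds in the same way, and they agree on all flat conditionals. That statically equivalent bases can behave differently under change is well known \cite{FKUV86,Han92}. Our question is how much structure nested conditionals can detect.

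We answer it by looking at the order among \emph{sets of premises}. Suppose that a set $Z$ is what remains of a set $X$ after several suppositions, and that $Z$ is consistent with $\alpha$. Then $Z$ extends to a maximal subset $Y$ of $X$ consistent with $\alpha$. Whatever a conditional with antecedent $\alpha$ says at $X$ applies to $Y$. So conditionals can make demands of the form: \emph{between any two states of these kinds there is a state of that kind}. Each new state creates new pairs, and hence new demands. We show that this process can always be closed off within a tower of exponentials, and that it can be made to need one.

\section{A logical theory for dynamic premise semantics}
\label{sec:theory}

\subsection{Language}

\begin{definition}[The language $\Phi$]
Let $p$ range over a countably infinite set of atoms and $\alpha$ over propositional formulas. The language $\Phi$ is given by
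\[\phi ::= p \mid \bot \mid \neg \phi \mid (\phi \land \phi) \mid [\alpha] \phi.\]
\end{definition}

We write $\langle\alpha\rangle\phi$ for $\neg[\alpha]\neg\phi$ and $\Diamond\phi$ for $\langle\top\rangle\phi$. The \textbf{depth} of a formula is the greatest number of conditionals nested in it. Formulas of depth at most $1$ are \textbf{flat}.

\subsection{Semantic settings}

\begin{definition}[Models and contexts]
A \textbf{model} is a pair $\MM=(W,V)$ of a nonempty set of worlds and a valuation. A \textbf{context} for $\MM$ is a finite set $\Gamma$ of subsets of $W$, called \textbf{premises}.
\end{definition}

We write $|\alpha|$ for the set of worlds satisfying $\alpha$. A context $\Delta$ is \textbf{consistent with} $X\subseteq W$ if $X\cap\bigcap\Delta\neq\emptyset$, where $\bigcap\emptyset=W$. Let $\Max(\Gamma,X)$ be the set of inclusion-maximal subsets of $\Gamma$ consistent with $X$. It is empty only when $X$ is empty.

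\subsection{Semantics}

\begin{definition}[Dynamic premise semantics] \label{def:sem}
$\MM,\Gamma,w\Vdash p$ if and only if $w\in V(p)$. The connectives are classical. For conditionals:
\[
\MM,\Gamma,w\Vdash[\alpha]\phi \quad\Leftrightarrow\quad
\begin{array}[t]{l}
\MM,\Delta\cup\{|\alpha|\},u\Vdash\phi \text{ for all } \Delta\in\Max(\Gamma,|\alpha|) \\
\text{and all } u\in|\alpha|\cap\bigcap\Delta.
\end{array}
\]
\end{definition}

Validity, satisfiability and equivalence refer to all triples $(\MM,\Gamma,w)$. The logic $\DPS$ is the set of valid formulas.

\begin{example} \label{ex:formal}
We return to Example \ref{ex:duty}. Let $W$ consist of the four valuations of $p$ (Ann is on duty) and $q$ (Bob is on duty). Let $\Gamma=\{|p|,|q|\}$ and $\Gamma'=\Gamma\cup\{|p\lor q|\}$. Sentence (1) is $[\neg p\land q][\neg q]p$. The two antecedents turn $\Gamma$ into $\{|\neg q|\}$ and $\Gamma'$ into $\{|p\lor q|,|\neg q|\}$. So the sentence is false under $\Gamma$ and true under $\Gamma'$.
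\end{example}

\subsection{Remarks}
\label{subsec:remarks}

Put $\Gamma_u=\{D\in\Gamma\mid u\in D\}$. Call $u\in X$ a \textbf{best} world of $X$ if there is no $v\in X$ with $\Gamma_u\subsetneq\Gamma_v$. The members of $\Max(\Gamma,X)$ are the sets $\Gamma_u$ for the best worlds $u$ of $X$. The pairs $(\Delta,u)$ in Definition \ref{def:sem} are exactly the pairs $(\Gamma_u,u)$ with $u$ a best world of $|\alpha|$. Thus flat formulas depend on the context only through Lewis's ordering.

The trivial premise $W$ belongs to every maximal subset of a context containing it. By induction, adding it to a context changes no truth value.

\subsection{An equivalent semantics}

An update retracts some premises and then adds one. We now isolate the retraction, and describe it without worlds or premises. Fix a finite set $K$ of \textbf{colors}. A color stands for a kind of world. In a partial order, $\dn x$ denotes $\{y\mid y\leq x\}$.

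\begin{definition}[Information models] \label{def:info}
An \textbf{information model} is a finite partial order $P$ with a map $c:P\to\mathcal{P}(K)$ such that
\begin{enumerate}
\item if $y\leq x$, then $c(x)\subseteq c(y)$;
\item every color that occurs in $P$ occurs in $\dn x$ for every $x$.
\end{enumerate}
For $A\subseteq K$, let $P_A=\{x\mid c(x)\cap A\neq\emptyset\}$. Write $x\to_A y$ if $y$ is a maximal element of $P_A\cap\dn x$.
\end{definition}

Lower states carry less information, and $c(x)$ lists the kinds of worlds that $x$ leaves open.

\begin{definition}[The retraction language $\Psi_K$]
Where $a\in K$ and $A\subseteq K$, let
\[\psi ::= a \mid \bot \mid \neg\psi \mid (\psi\land\psi) \mid \rb{A}\psi.\]
Put $x\models a$ if $a\in c(x)$, and $x\models\rb{A}\psi$ if $y\models\psi$ whenever $x\to_A y$. The dual of $\rb{A}$ is $\rd{A}$.
\end{definition}

A \textbf{colored context} $(W,\kappa,\Gamma)$ consists of a set $W$, a partial map $\kappa$ from $W$ to $K$, and a finite set $\Gamma$ of subsets of $W$. It induces the information model $(\mathcal{P}(\Gamma),\subseteq)$, where $c(\Delta)$ is the set of colors of the worlds in $\bigcap\Delta$. There $\Delta\to_A\Delta'$ means $\Delta'\in\Max(\Delta,\kappa^{-1}(A))$.

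These induced models are Boolean lattices. The next theorem says that the retraction language cannot detect this.

\begin{theorem}[Representation] \label{thm:rep}
For every state $r$ of an information model there is a colored context $(W,\kappa,\Gamma)$, with $W$ finite and $\kappa$ total, such that $r$ and the state $\Gamma$ of the induced model satisfy the same formulas of $\Psi_K$.
\end{theorem}

\begin{theorem} \label{thm:trans}
Satisfiability for $\Phi$ reduces in elementary time to satisfiability of $\Psi_K$-formulas in information models, with $K$ part of the input. There is a polynomial-time reduction in the other direction.
\end{theorem}

\noindent Both theorems are proved in Section \ref{app:equiv}.

\subsection{Expressivity}

Example \ref{ex:formal} already rules out a reduction to flat formulas. No other bound on depth will do either.

\begin{theorem} \label{thm:depth}
For every $d$, some formula of $\Phi$ is not equivalent to any formula of depth at most $d$.
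\end{theorem}

\noindent See Section \ref{app:depth} for the proof.

\subsection{Decidability and complexity}

$\Tower$ is the class of problems decidable in time $\tow(f(n))$ for some elementary function $f$. Completeness is with respect to elementary many-one reductions. The class is closed under complement, and its complete problems are not elementary \cite{Sch16}.

\begin{theorem}[Bounded models] \label{thm:small}
A satisfiable formula $\psi\in\Psi_K$ of length $n$ is satisfiable in an information model with at most $\tow(O(|K|+n))$ states.
\end{theorem}

\begin{theorem} \label{thm:hard}
Satisfiability of $\Psi_K$-formulas in information models, with $K$ part of the input, is $\Tower$-hard.
\end{theorem}

\noindent These are proved in Sections \ref{app:small} and \ref{app:hard}. They give our main result.

\begin{theorem} \label{thm:main}
The logic $\DPS$ is decidable and $\Tower$-complete.
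\end{theorem}

\begin{proof}
It suffices to consider satisfiability. Translate a formula by Theorem \ref{thm:trans}, and search all information models within the bound of Theorem \ref{thm:small}. The bound is a tower of elementary height, and the search is elementary in the bound. Hardness follows from Theorems \ref{thm:hard} and \ref{thm:trans}.
\end{proof}

The construction in Section \ref{app:hard} also shows how large contexts may have to be.

\begin{theorem} \label{thm:many}
For every $k\geq1$ there is a satisfiable formula of $\Phi$, of length polynomial in $k$ and depth $O(k)$, that is true only under contexts with at least $\tow(k)-1$ premises.
\end{theorem}

\section{Comparisons}
\label{sec:comparisons}

\subsection{Comparisons to Ju's logic $\conwon$}

We use the sequence semantics of \cite[Section 3.5]{Ju22}. A context is a sequence $(D_0,\dots,D_n)$ of sets of worlds. Its expected worlds form the last nonempty set among $D_0, D_0\cap D_1,\dots$, and there are none if $D_0=\emptyset$. The formula $[\alpha]\phi$ puts $|\alpha|$ at the front, and requires $\phi$ to hold under the new context at all its expected worlds.

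\begin{fact}
Satisfiability for $\Phi$ in the sequence semantics is $\mathsf{NP}$-complete.
\end{fact}

\begin{proof}
Hardness comes from propositional logic. Let $\phi$ be true at $w$. Every occurrence of a subformula is evaluated under just one context. For each occurrence of $[\alpha]\chi$ with $|\alpha|\neq\emptyset$, choose an expected world of the updated context, falsifying $\chi$ if possible. Restrict the model and the defaults to the set $W'$ consisting of these worlds and $w$. Each updated context keeps its longest consistent initial segment, so truth values are preserved by induction. Now intersect each initial default with its predecessors and delete repetitions. This changes no set of expected worlds and leaves at most $|W'|+1$ defaults. The result can be guessed and checked in polynomial time.
\end{proof}

So, in one and the same language, the way an update resolves conflicts makes the difference between $\mathsf{NP}$ and $\Tower$. The conditional of Kolodny and MacFarlane also quantifies over maximal objects, but Holliday and Icard \cite{HI17} translate its logic into $\mathsf{K45}$. Those objects are sets of worlds, and successive antecedents only add information.

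\subsection{Comparisons to two neighboring semantics}

Two features of Definition \ref{def:sem} might be suspected of causing the complexity.

Firstly, our premises may be false, whereas Kratzer's premises for counterfactuals are facts. The \textbf{realistic variant} admits only triples $(\MM,\Gamma,w)$ with $w\in\bigcap\Gamma$.

Secondly, an antecedent becomes an ordinary premise, whereas Ju gives it the highest priority. In the \textbf{priority variant}, a context is a pair $(\vec X,\Gamma)$, where $\vec X$ is a finite sequence of supposed propositions, initially empty. For $|\alpha|\neq\emptyset$, form $\vec X*\alpha$ by starting with $|\alpha|$, going through $\vec X$ from the left, and appending each member that keeps the intersection nonempty. Let $G$ be the final intersection. Then $[\alpha]\phi$ is true if $\phi$ holds under $(\vec X*\alpha,\Delta)$ at $u$, for all $\Delta\in\Max(\Gamma,G)$ and $u\in G\cap\bigcap\Delta$. It is vacuously true if $|\alpha|=\emptyset$. This variant validates $\langle p\land q\rangle\top\to[p][q](p\land q)$, the formula by which Ju separates his semantics from Kratzer's.

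\begin{theorem} \label{thm:variants}
The logics of the realistic variant and of the priority variant are both $\Tower$-complete.
\end{theorem}

\noindent The proof is in Section \ref{app:variants}.

\subsection{Comparisons to work on iterated base revision}

The bounds of Eiter and Gottlob \cite{EG96} concern evaluation, where the premises are part of the input. Theorem \ref{thm:many} explains why they do not carry over to validity: the smallest base refuting a formula can be non-elementary in the length of the formula.

Bochman \cite{Boc01} models belief change with ordered sets of admissible belief states, of which the subsets of a base are a special case. Information models follow the same idea. Theorem \ref{thm:rep} shows that, for our models and language, the special case already has the logic of the general one.

\subsection{Technical comparisons}

The doubling construction behind Theorem \ref{thm:rep} is modeled on Danzer's power complexes \cite{Dan84}. Our lower bound uses nested counters, which go back to Stockmeyer \cite{Sto74}. The idea of checking counters produced independently on two sides of a verifier comes from the work of Genest, Gimbert, Muscholl and Walukiewicz on asynchronous games \cite{GGMW13}. Our setting has no processes or strategies, and we carry out the checks with demands for intermediate elements alone. We use these works for ideas only.

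\section{Looking backward and forward}
\label{sec:forward}

We have made premise semantics dynamic by handing the revised premises to the consequent. Flat conditionals see only an ordering of worlds. Nested conditionals see an ordering of information states, and this ordering can be an arbitrary finite one. The logic stays decidable, but it is not elementary.

Our results do not cover infinite premise sets, or initial premises that carry an arbitrary priority order. We also do not know the exact complexity at each fixed depth, or whether $\DPS$ has a finite axiomatization.

\appendix

\section{Proofs}
\label{sec:proofs}

\subsection{Proofs about the equivalent semantics}
\label{app:equiv}

\subsubsection{Covering partial orders by semilattices}

Let $L$ and $P$ be finite partial orders with greatest elements. A map $\pi:L\to P$ is a \textbf{cover} if it preserves the greatest element and the following hold:
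\begin{itemize}
\item[(C1)] If $y<x$, then $\pi y<\pi x$.
\item[(C2)] If $q<\pi x$, then $q=\pi y$ for some $y<x$.
\item[(C3)] If $z<x$ and $\pi z<q<\pi x$, then $q=\pi y$ for some $y$ with $z<y<x$.
\end{itemize}
Covers are closed under composition.

\begin{lemma} \label{lem:cover}
Every finite partial order $P$ with a greatest element is covered by a finite join-semilattice.
\end{lemma}

\begin{proof}
We use induction on $|P|$. The case $|P|=1$ is trivial. Otherwise, let $p$ be minimal in $P$, and let $\pi_0:L_0\to P\setminus\{p\}$ be a cover by a finite join-semilattice. The set $J=\{x\in L_0\mid \pi_0x>p\}$ is upward closed and contains the greatest element $1$.

Form $L_1$ by adding to $L_0$ a minimal element $*$ that lies strictly below exactly the members of $J$. Extend $\pi_0$ by sending $*$ to $p$. This is a cover of $P$. Indeed, (C1) is clear, and $*$ provides the new instances of (C2). In (C3), $q\neq p$ because $p$ is minimal. If $z=*$, then (C2) gives $y<x$ over $q$, and $y\in J$.

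The order $L_1$ may lack joins. Let $L$ consist of the pairs $(x,u)$ such that
\begin{itemize}
\item $x\in L_1$ and $u\subseteq J\setminus\dn x$;
\item $|u|$ is even if $x\in L_0\setminus J$, and $|u|$ is odd if $x=*$.
\end{itemize}
Put $(y,v)\leq(x,u)$ if $y\leq x$ and $u=v\setminus\dn x$. This is a partial order with greatest element $(1,\emptyset)$, and the projection to $L_1$ satisfies (C1).

If $(y,v)\in L$ and $y\leq x$, then $(x,v\setminus\dn x)\in L$. The parity matters only when $x\notin J$. In that case $\dn x\cap J=\emptyset$, and $y=*$ if and only if $x=*$, so the parity is right. Thus the projection maps the elements above $(y,v)$ isomorphically onto the elements above $y$. This gives (C3).

For (C2), let $(x,u)\in L$ and $y<x$. If $x\notin J$, then $(y,u)$ is in $L$ and lies below $(x,u)$. If $x\in J$, then at least one of $(y,u)$ and $(y,u\cup\{x\})$ is in $L$, and it lies below $(x,u)$. So $L$ covers $L_1$, and hence $P$.

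It remains to find the join of $(y,v)$ and $(y',v')$. Their upper bounds are the pairs $(x,v\setminus\dn x)$ where $x$ is an upper bound of
\[Z=\{y,y'\}\cup(v\mathbin{\triangle}v').\]
So it suffices that $Z$ has a join in $L_1$. This is clear if $*\notin Z$ or $Z=\{*\}$. Otherwise, say $y=*$. Then $Z$ meets $J$: either $v\neq v'$, or else $y'\neq *$ and $|v'|$ is odd, so that $y'\in J$. Hence $Z$ has the same upper bounds as $Z\setminus\{*\}$, which has a join in $L_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rep}]
Replacing the model $P$ by $\dn r$, we may assume that $r$ is its greatest state. Take a cover $\pi:L\to P$ from Lemma \ref{lem:cover}, and put $c(x)=c(\pi x)$. By (C1) and (C2), $L$ is an information model.

The map $\pi$ is a bisimulation. If $x\in L_A$, then $x$ and $\pi x$ are their own only $\to_A$-successors. Let $x\notin L_A$. If $x\to_Az$, then $\pi x\to_A\pi z$ by (C1) and (C3). If $\pi x\to_Aq$, then (C2) gives $z<x$ over $q$, and $x\to_Az$ by (C1).

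Now define
\[W=\{(y,a)\mid y\in L,\ a\in c(y)\},\qquad \kappa(y,a)=a,\qquad D_z=\{(y,a)\in W\mid z\leq y\}.\]
Let $\Gamma(x)=\{D_z\mid z\leq x\}$ and $\Gamma=\Gamma(1)$. We show that $x\mapsto\Gamma(x)$ is a bisimulation too. The worlds in $\bigcap\Gamma(x)$ are the $(y,a)$ with $y\geq x$. Their colors form $c(x)$.

The $\to_A$-successors of $\Gamma(x)$ are the maximal sets among
\[\Gamma(x)_{(y,a)}=\{D_z\mid z\leq x \text{ and } z\leq y\}, \qquad (y,a)\in W,\ a\in A.\]
If $x$ and $y$ have a common lower bound, then they have a meet $z$, since $L$ is a finite join-semilattice. Then $z\in L_A\cap\dn x$, and the displayed set is $\Gamma(z)$. If they have none, the displayed set is empty. It is then properly contained in $\Gamma(z)$ for any $z\in L_A\cap\dn x$, and such a $z$ exists by Definition \ref{def:info}(2). Conversely, for $z\in L_A\cap\dn x$, the set $\Gamma(z)$ has the displayed form, with $y=z$. Finally, for $z,z'\in L_A$, we have $\Gamma(z)\subseteq\Gamma(z')$ if and only if $z\leq z'$, as a world $(z',a)$ shows. So the successors of $\Gamma(x)$ are exactly the sets $\Gamma(z)$ with $x\to_Az$.
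\end{proof}

\subsubsection{From conditionals to retractions}
\label{app:to}

We prove the first half of Theorem \ref{thm:trans}. Fix $\phi\in\Phi$, and let $K$ be the set of valuations of its atoms. Let $\hat\alpha\subseteq K$ be the set of valuations satisfying $\alpha$. The translation records the surviving antecedents in a set $\BB\subseteq\mathcal{P}(K)$, and the current valuation in a color $a$. Put $\BB_b=\{B\in\BB\mid b\in B\}$.

Let $\tr(p,\BB,a)$ be $\top$ if $a$ satisfies $p$, and $\bot$ otherwise. Let $\tr$ commute with the connectives. For a conditional, put $G_b=\{b'\in\hat\alpha\mid\BB_{b'}\supseteq\BB_b\}$ and
\[
\tr([\alpha]\chi,\BB,a)=\bigwedge_{b\in\hat\alpha}\rb{G_b}\Big(\big(b\land\bigwedge_{b'\in G_b,\ \BB_{b'}\neq\BB_b}\neg b'\big)\to\tr(\chi,\BB_b\cup\{\hat\alpha\},b)\Big).
\]

Take a model $\MM$ and a context $\Gamma$, and color each world by its valuation. For $S\subseteq\Gamma$, let $\Theta=S\cup\{\kappa^{-1}(B)\mid B\in\BB\}$. We claim that
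\[\MM,\Theta,w\Vdash\chi \quad\Leftrightarrow\quad S\models\tr(\chi,\BB,\kappa w).\]

Only the inductive step for $[\alpha]\chi$ needs an argument. We have $\Theta_u\subseteq\Theta_v$ if and only if $S_u\subseteq S_v$ and $\BB_{\kappa u}\subseteq\BB_{\kappa v}$. So a world $u$ of color $b\in\hat\alpha$ is best in $|\alpha|$ under $\Theta$ if and only if $S\to_{G_b}S_u$ and $S_u$ has no color $b'\in G_b$ with $\BB_{b'}\neq\BB_b$. Moreover, if $S\to_{G_b}S'$ and $b\in c(S')$, then $S'=S_u$ for any world $u\in\bigcap S'$ of color $b$, by maximality. The new context $\Theta_u\cup\{|\alpha|\}$ is the one given by $S_u$ and $\BB_b\cup\{\hat\alpha\}$. The claim follows from Section \ref{subsec:remarks}.

By the claim and Theorem \ref{thm:rep}, $\phi$ is satisfiable if and only if
\[\phi^\circ=\bigvee_{a\in K}\big(\rd{\{a\}}\top\land\tr(\phi,\emptyset,a)\big)\]
is satisfiable in an information model. Here $\rd{\{a\}}\top$ says that some world has color $a$. The formula $\phi^\circ$ is computable in elementary time.

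\subsubsection{From retractions to conditionals}
\label{app:from}

We prove the second half of Theorem \ref{thm:trans}. Take atoms $n$, $n'$ and $p_a$ for $a\in K$. The following formulas are pairwise inconsistent:
\[\nu_1=n\land n',\qquad \nu_2=n\land\neg n',\qquad \gamma_a=\neg n\land p_a\land\bigwedge_{b\neq a}\neg p_b.\]
In any model, give the color $a$ to the worlds in $|\gamma_a|$, and leave the other worlds uncolored. Let $\dagger$ commute with the connectives, and put
\[a^\dagger=[\nu_1]\langle\nu_2\lor\gamma_a\rangle\gamma_a,\qquad (\rb{A}\psi)^\dagger=[\nu_1]\big[\textstyle\bigvee_{a\in A}\gamma_a\big]\psi^\dagger.\]
The purpose of $[\nu_1]$ is to erase the previous antecedent.

\begin{lemma} \label{lem:dagger}
Let $\Gamma$ be consistent with $|\nu_1|$ and with $|\nu_2|$, and let $S\subseteq\Gamma$. Let $\Theta$ be $S$, or $S\cup\{X\}$ for some $X\subseteq|\neg n|$. Then $\MM,\Theta,w\Vdash\psi^\dagger$ if and only if $S\models\psi$.
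\end{lemma}

\begin{proof}
We use induction on $\psi$. We have $\Max(\Theta,|\nu_1|)=\{S\}$, so $[\nu_1]$ leads to the single context $S\cup\{|\nu_1|\}$. The next antecedent defines a set $Y$ disjoint from $|\nu_1|$, so the maximal subsets for it are those in $\Max(S,Y)$. For $Y=|\nu_2\lor\gamma_a|$, the only one is $S$. Hence $a^\dagger$ says that $\bigcap S$ meets $|\gamma_a|$. For $Y=\kappa^{-1}(A)$, the new contexts are the sets $S'\cup\{Y\}$ with $S\to_AS'$, and the inductive hypothesis applies.
\end{proof}

Put $\psi^\bullet=\Diamond(\Diamond\nu_1\land\Diamond\nu_2\land\psi^\dagger)$. This is computable in polynomial time.

\begin{lemma} \label{lem:bullet}
\begin{enumerate}
\item For every state $r$ of an information model there is a triple $(\MM,\Gamma,w)$, with $w\in\bigcap\Gamma$, at which $\psi^\bullet$ is true exactly for those $\psi$ with $r\models\psi$. All atoms other than $n$, $n'$ and the $p_a$ are false throughout $\MM$.
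\item If $\psi^\bullet$ is true under a context with $N$ premises, then $\psi$ is satisfiable in an information model with at most $2^{N+1}$ states.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Take the colored context of Theorem \ref{thm:rep}, and make just $p_a$ true at the worlds of color $a$. Add a $\nu_1$-world $w$ and a $\nu_2$-world, and put both into every premise. They are uncolored, so the induced information model is unchanged. The context is consistent, so $\Diamond$ only adds the trivial premise. Apply Lemma \ref{lem:dagger}.

2. The outer $\Diamond$ leads to a consistent context with at most $N+1$ premises under which the three conjuncts hold. By the first two, it is consistent with $|\nu_1|$ and with $|\nu_2|$. Apply Lemma \ref{lem:dagger} to it.
\end{proof}

This completes the proof of Theorem \ref{thm:trans}.

\subsection{Proofs about expressivity}
\label{app:depth}

\begin{proof}[Proof of Theorem \ref{thm:depth}]
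Suppose that depth $d$ suffices. Up to equivalence, there are at most $e_i$ formulas of depth at most $i$ in $N$ given atoms, where $e_0=2^{2^N}$ and $e_{i+1}=2^{2^{N+e_0e_i}}$. Consider the triples in whose models all other atoms are false everywhere. There the other atoms can be replaced by $\bot$. So these triples have at most $2^{e_d}$ different theories, which is an elementary function of $N$.

Let $X_0=\{\emptyset\}$ and $X_{i+1}=\mathcal{P}(X_i)$. Take the states $(s,i)$ with $i\leq k$ and $s\in X_i$, and put $c(s,i)=\{i,\dots,k\}$. Let the order be generated by $(s',i)<(s,i+1)$ for $s'\in s$. Add a least state with all these colors and one more color $e$.

By induction on $i$, each $(s,i)$ is singled out among the states with second coordinate $i$ by a formula $\chi_{s,i}$. Indeed, $\rd{\{i\}}(\neg e\land\chi_{s',i})$ holds at $(s,i+1)$ if and only if $s'\in s$. So there are $\tow(k)$ states with different theories over $k+2$ colors. Lemma \ref{lem:bullet}(1) gives $\tow(k)$ triples with different theories for $N=k+4$. For large $k$ this is a contradiction.
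\end{proof}

\subsection{Proofs about decidability}
\label{app:small}

Fix $\psi\in\Psi_K$ of length $n$. The \textbf{label} $\lambda(x)$ of a state consists of $c(x)$ and the set of subformulas of $\psi$ true at $x$. There are at most $\Lambda=2^{|K|+n}$ labels. The \textbf{level} of $x$ is $|c(x)|$. Levels weakly increase downward, and comparable states of equal level have the same colors. We shrink the levels one at a time, starting from the top. Each step may enlarge the levels not yet treated.

\begin{lemma} \label{lem:level}
Let $\psi$ be satisfiable in an information model $P$ with $N$ states of level less than $\ell$. Then it is satisfiable in one with $N$ states of level less than $\ell$ and at most
\[F(N)=(2^{N+1}\Lambda+1)^{(N+1)^N}\]
states of level $\ell$.
\end{lemma}

\begin{proof}
Let $H$, $B$ and $R$ be the sets of states of level less than, equal to, and greater than $\ell$. For $y\in B$, let $U(y)=\{x\in H\mid y<x\}$.

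\medskip
\noindent\emph{Step 1: Thinning the order on $B$.} For $y\in B$ and $x\in U(y)$, choose $f_x(y)\geq y$ maximal in $B\cap\dn x$. On $B$, let $\leq'$ be the reflexive transitive closure of the steps from $y$ to $f_x(y)$. On all other pairs, let $\leq'$ agree with $\leq$. This is a partial order contained in $\leq$, because anything between two members of $B$ is in $B$.

The relations $\to_A$ do not change. This is clear at $x\in P_A$. If $x\notin P_A$, the members of $P_A\cap\dn x$ have greater level than $x$, so this set is unchanged. Let $y<y'$ be in it. If they are not both in $B$, then $y<'y'$. If they are, then $x\in H$, and $f_x(y)$ is a member of the set with $y<'f_x(y)$. So the maximal elements are the same.

Definition \ref{def:info}(2) says that each $\to_{\{a\}}$ is empty or serial, so it is preserved. The labels are preserved too. From now on, $\leq$ denotes the thinned order.

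\medskip
\noindent\emph{Step 2: Types.} A \textbf{marking} is a map $g:B\to\{0,1\}$. For $y\in B$, define a tree $T_g(y)$ recursively. Its root carries $(\lambda(y),g(y),U(y))$. For each $x\in U(y)$ with $f_x(y)\neq y$, the root has an edge named $x$ to the tree $T_g(f_x(y))$. The subtrees of $T_g(y)$ are exactly the trees $T_g(y')$ with $y\leq y'\in B$, and the subtree is proper when $y<y'$.

No name occurs twice along a branch, because no member of $B$ strictly above $f_x(y)$ is below $x$. So a tree is a partial map from the at most $(N+1)^N$ words over $H$ of length at most $N$ to a set of size at most $2^{N+1}\Lambda$. Over all markings together, there are at most $F(N)$ trees.

\medskip
\noindent\emph{Step 3: The new model.} For each marking $g$, define
\[\pi_g(u)=\begin{cases} u & \text{if } u\in H,\\ T_g(u) & \text{if } u\in B,\\ (u,g) & \text{if } u\in R.\end{cases}\]
Let $P'$ be the union of the ranges of all the $\pi_g$, with the three kinds of values kept disjoint. The value $\pi_g(u)$ determines $\lambda(u)$, and we give it the colors of $u$. Put $e\leq e'$ if $e=\pi_g(u)$ and $e'=\pi_g(v)$ for some $g$ and some $u\leq v$. We need three properties.

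\begin{itemize}
\item[(a)] If $u<v$, then $\pi_g(u)\neq\pi_g(v)$.
\item[(b)] If $\pi_g(u)\leq e$, then $e=\pi_g(v)$ for some $v\geq u$.
\item[(c)] For all $u$ and $g$, there is a marking $h$ such that $u$ is the one and only state with $\pi_h(u)=\pi_g(u)$.
\end{itemize}

Property (a) holds because a finite tree differs from its proper subtrees.

For (b), let $\pi_g(u)=\pi_h(u')$ and $e=\pi_h(v')$ with $u'\leq v'$. If $u\in H$, then $u=u'$ and $v'\in H$. If $u\in R$, then $u=u'$ and $g=h$. If $u\in B$ and $v'\in H$, then $v'\in U(u')=U(u)$. In these cases take $v=v'$. If $u,v'\in B$, then $e$ is a subtree of $T_g(u)$, as required.

For (c), take $h=g$ if $u\notin B$. If $u\in B$, let $h$ agree with $g$ on $\{v\in B\mid v\geq u\}$, and have the value $1-g(u)$ elsewhere. Then $T_h(u)=T_g(u)$. The states strictly above $u$ are excluded by (a), and the other states of $B$ by their marks.

By (b), the relation $\leq$ on $P'$ is transitive. By (a) and (b), it is antisymmetric. Each $\pi_g$ preserves strict order and colors. It follows that $P'$ is an information model. It has the required numbers of states.

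\medskip
\noindent\emph{Step 4: Truth.} We show by induction on subformulas $\chi$ of $\psi$ that $\pi_g(u)\models\chi$ if and only if $u\models\chi$, for all $g$ and $u$. Only the case $\rb{A}\chi$ needs an argument.

Let $u\models\rb{A}\chi$ and $\pi_g(u)\to_A\pi_h(v)$. By (b), $\pi_g(u)=\pi_h(u')$ for some $u'\geq v$. Then $u'\to_Av$, since $\pi_h$ would send a larger member of $P_A\cap\dn u'$ to a larger member of $P'_A\cap\dn\pi_g(u)$. As $\lambda(u')=\lambda(u)$, we get $v\models\chi$. So $\pi_h(v)\models\chi$.

Conversely, let $u\to_Av$ and $v\not\models\chi$. Take $h$ from (c). It suffices to show $\pi_h(u)\to_A\pi_h(v)$. Suppose that $\pi_h(v)<e\leq\pi_h(u)$ with $e\in P'_A$. Applying (b) twice gives $v<v'\leq u'$ with $\pi_h(v')=e$ and $\pi_h(u')=\pi_h(u)$. By (c), $u'=u$. Since $v'\in P_A$, this contradicts $u\to_Av$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:small}]
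Apply Lemma \ref{lem:level} for $\ell=0,\dots,|K|$. The final model has at most $N_{|K|+1}$ states, where $N_0=0$ and $N_{\ell+1}=N_\ell+F(N_\ell)$. Each step costs a fixed number of exponentials in $\max(N_\ell,\Lambda)$.
\end{proof}

\subsection{Proofs about the lower bound}
\label{app:hard}

\subsubsection{Insertion systems}

\begin{definition}[Insertion systems]
An \textbf{insertion system} consists of a finite set $\Sigma$ of sorts, a map $\rk:\Sigma\to\{0,\dots,m\}$ with $m\geq2$, and a set $\RR$ of rules. Exactly one sort $\stp$ has rank $0$, and exactly one sort $\sbt$ has rank $m$. A \textbf{rule} is a triple $(\sigma,Y,\tau)$ such that, for some $r$ with $\rk\,\sigma<r<\rk\,\tau$, $Y$ is a possibly empty set of sorts of rank $r$.

A \textbf{solution} is a finite partial order with a sort for each element, such that
\begin{itemize}
\item it has a greatest element, of sort $\stp$, and a least element, of sort $\sbt$;
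\item if $x>y$, then the sort of $x$ has smaller rank than the sort of $y$;
\item for each rule $(\sigma,Y,\tau)$ and all $x>z$ of sorts $\sigma$ and $\tau$, some $y$ with $x>y>z$ has its sort in $Y$.
\end{itemize}
\end{definition}

A rule with $Y=\emptyset$ forbids an element of sort $\sigma$ above one of sort $\tau$.

\begin{lemma} \label{lem:ins}
From an insertion system we can compute, in time polynomial in its size and $m$, a set $K$ and a formula $\psi\in\Psi_K$ of modal depth $O(m)$ with the following properties. If the system has a solution, then $\psi$ is satisfiable. If $\psi$ is satisfiable in $P$, then the system has a solution with at most $|P|$ elements.
\end{lemma}

\begin{proof}
Let $K_j=\Sigma\times\{j\}$ and $K=K_0\cup\dots\cup K_m$. Put $C_{\sigma,j}=K_0\cup\dots\cup K_{j-1}\cup\{(\sigma,j)\}$. Let $\is_{\sigma,j}$ and $\within_{\sigma,j}$ be Boolean formulas saying that $c(x)=C_{\sigma,j}$ and that $c(x)\subseteq C_{\sigma,j}$.

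Let $\RR^+$ consist of $\RR$ and the \emph{copy triples} $(\sigma,\{\sigma\},\tau)$ and $(\sigma,\{\tau\},\tau)$ for all $\sigma,\tau\in\Sigma$. For $j\leq m-2$, let $\rho_j$ be the conjunction, over $(\sigma,Y,\tau)\in\RR^+$, of
\[\is_{\sigma,j}\to\rb{(Y\times\{j+1\})\cup\{(\tau,j+2)\}}\Big(\within_{\tau,j+2}\to\bigvee_{\eta\in Y}\is_{\eta,j+1}\Big).\]
Let $\rho_{m-1}=\top$. Define
\begin{align*}
\theta_m&=\textstyle\bigvee_\sigma\is_{\sigma,m},\\
\theta_j&=\textstyle\big(\bigvee_\sigma\is_{\sigma,j}\big)\land\rho_j\land\rb{K_{j+1}}\theta_{j+1}\qquad(j<m),\\
\psi&=\is_{\stp,0}\land\theta_0\land\rd{K_1}\cdots\rd{K_m}\is_{\sbt,m}.
\end{align*}

\noindent\emph{From a solution to a model.} Let $Q$ be a solution. On $Q\times\{0,\dots,m\}$, put $(x,j)>(y,j')$ if $x\geq y$ and $j<j'$. Give $(x,j)$ the colors $C_{\sigma,j}$, where $\sigma$ is the sort of $x$. Add a least state with all colors. This is an information model, and the $\to_{K_{j+1}}$-successors of $(x,j)$ are the states $(y,j+1)$ with $y\leq x$.

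Consider the conjunct of $\rho_j$ for $(\sigma,Y,\tau)$ at $(x,j)$, where $x$ has sort $\sigma$. Since $|\Sigma|\geq2$, a successor satisfying $\within_{\tau,j+2}$ is either some $(y,j+1)$ with the sort of $y$ in $Y$, or some $(z,j+2)$ with $z$ of sort $\tau$. In the second case there is $y$ with $x\geq y\geq z$ and sort in $Y$. For a copy triple it is $x$ or $z$, and otherwise the rule provides it. Then $(y,j+1)$ shows that $(z,j+2)$ is not maximal. So only the first case occurs, and $\rho_j$ holds. Hence $\theta_j$ holds at every $(x,j)$, and $\psi$ holds at $(x,0)$ for the greatest $x$.

\medskip
\noindent\emph{From a model to a solution.} Let $x^*\models\psi$ in $P$. Let the \emph{layer} $G_j$ be the set of states satisfying $\theta_j$. A state in $G_j$ has colors $C_{\sigma,j}$ for a unique $\sigma$, which we call its sort. We make two observations.

\begin{itemize}
\item[(i)] If $x\in G_j$, $y\leq x$ and $y\in P_{K_{j+1}}$, then $y\leq y'<x$ for some $y'\in G_{j+1}$.
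\item[(ii)] If $(\sigma,Y,\tau)\in\RR^+$, $x\in G_j$ has sort $\sigma$, $z\in G_{j+2}$ has sort $\tau$, and $x>z$, then some $y'\in G_{j+1}$ with $x>y'>z$ has its sort in $Y$.
\end{itemize}

For (i), take a $\to_{K_{j+1}}$-successor of $x$ above $y$. For (ii), take a successor $y\geq z$ of $x$ for the set of colors in the corresponding conjunct of $\rho_j$. Then $c(y)\subseteq c(z)$, so $c(y)=C_{\eta,j+1}$ for some $\eta\in Y$. The state $y'$ from (i) has $c(y')\subseteq c(y)$, so its sort is $\eta$.

By $\psi$, there is $z^*\in G_m$ of sort $\sbt$ below $x^*$. Let $Q$ consist of $x^*$, $z^*$, and, for $0<j<m$, the states of $G_j$ between them whose sort has rank $j$. Keep only the comparabilities between different layers. This is a partial order, and ranks increase downward.

Let $(\sigma,Y,\tau)$ be a rule with middle rank $r$. Let $x>z$ in $Q$ have sorts $\sigma$ and $\tau$, and lie in $G_i$ and $G_j$. By (i), there is a chain $x=x_i>x_{i+1}>\dots>x_j=z$ with $x_h\in G_h$. For $h=i+1,\dots,r-1$ in turn, use (ii) with a copy triple to replace $x_h$ by a state of sort $\sigma$ between its two neighbors. For $h=j-1,\dots,r+1$ in turn, replace $x_h$ in the same way by a state of sort $\tau$. Now apply (ii) to the rule and the pair $x_{r-1}>x_{r+1}$. This gives the required element of $Q$.
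\end{proof}

\subsubsection{Domino systems}

A \textbf{domino system} $\DD$ consists of a finite set of tiles, two binary relations $\Hor$ and $\Ver$ on it, and four sets of tiles, called left, right, initial and final. A \textbf{row} of width $n$ is a word $w_0\dots w_{n-1}$ of tiles with $w_0$ left, $w_{n-1}$ right, and $(w_j,w_{j+1})\in\Hor$ for all $j<n-1$. A row is initial, or final, if all its tiles are. We apply $\Ver$ to rows position by position.

A \textbf{run} is a nonempty finite or infinite sequence of rows of one width, such that the first row is initial, consecutive rows are related by $\Ver$, and the last row, if there is one, is final.

\begin{fact} \label{fact:domino}
Given $\DD$ and $k\geq1$ in unary, it is $\Tower$-hard to decide whether $\DD$ has a run of width $\tow(k)$.
\end{fact}

\begin{proof}
This is the standard coding of computations. From an instance of a problem in $\Tower$, compute in elementary time a number $k\geq2$ and a deterministic one-tape machine with the following behavior. Started at the left end of $\tow(k)$ blank cells, it stays within them, and it runs forever exactly if the instance is positive. A tile describes a cell and its two neighbors, including the head and state, with a border symbol beyond the ends. The border symbol identifies the left and right tiles. The relation $\Hor$ requires correct overlap. The relation $\Ver$ requires the correct next content of the middle cell, and fails at a halting state. The initial tiles are those of the starting configuration. No tile is final.
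\end{proof}

The \textbf{counter} $\mathcal{C}$ has the tiles $(b,c,e)\in\{0,1\}^3$, read as bit, carry and end mark. A tile is left if $c=1$, right if $e=1$, initial if $b=0$, and final if $b=1$. The pair $((b,c,e),(b',c',e'))$ is in $\Hor$ if $e=0$ and $c'=bc$. It is in $\Ver$ if $b'\equiv b+c \pmod 2$ and $bce=0$.

A row of $\mathcal{C}$ of width $n$ is determined by its bits. Write $\bar\jmath$ for the row whose bits spell $j<2^n$, least significant bit first. Then $\Ver$ is the successor relation without overflow. So the only run of width $n$ is $\bar0,\bar1,\dots,\overline{2^n-1}$.

\subsubsection{An insertion system for a domino problem}

Fix $\DD$ and $k\geq1$. Put $n_i=\tow(i)$. Let $\DD_i=\mathcal{C}$ for $i<k$, and $\DD_k=\DD$. Let $\DD_{k+1}$ have one tile, which is left, right and $\Hor$-related to itself. For $i\leq k$, an \textbf{$i$-row} is a row of $\DD_i$ of width $n_i$. For $i<k$, the $i$-rows $\bar\jmath$ serve as names for the positions $j<n_{i+1}$ of an $(i+1)$-row.

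The plan is as follows. An \emph{object} of level $i+1$ describes an $(i+1)$-row through its children, each of which gives a tile and describes a position. \emph{Upper} objects have their children above them, and \emph{lower} objects have them below. An element placed between an upper and a lower object therefore lies between all their children as well, and can compare them.

\paragraph{Tags.} The tags of level $i\leq k$ are $\aux$, $\wit$, and the \emph{entry tags}. An entry tag consists of a tile of $\DD_{i+1}$, a parity bit, and two flags saying whether it is \emph{first} and whether it is \emph{last}. A first tag must have a left tile, and a last tag a right tile. For entry tags, write $s\rhd s'$ if $s$ is not last, $s'$ is not first, their parities differ, and their pair of tiles is in $\Hor$.

\paragraph{Sorts.} Apart from $\stp$ and $\sbt$, there are four kinds of sorts. Each sort records its kind and its level.
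\begin{itemize}
\item \textbf{Objects}, upper and lower, of level $i\leq k$. The sort records the side and a tag of level $i$. For $i=0$ it also records a $0$-row, which is initial if the tag is first, and final if the tag is last. There is also one sort of upper objects of level $k+1$, with no tag.
\item \textbf{Steppers}, upper ones of level $i\leq k$ and lower ones of level $i<k$. The sort records the side and a pair $s\rhd s'$ of tags of level $i$.
\item \textbf{Comparators} of level $i<k$. The sort records one of the relations $=$, $\Ver$, $\Ver^{-1}$ and $\neq$ on $(i+1)$-rows. For $\neq$ it also records a tile $d$ of $\DD_{i+1}$. Steppers and comparators are called \textbf{testers}.
\item \textbf{Probes} of level $i\leq k$. The sort records the sort of a tester and the sort of a lower object, both of level $i$.
\end{itemize}

Write $\mathsf{U}_i$ and $\mathsf{L}_i$ for the upper and lower objects of level $i$, $\mathsf{SU}_i$ and $\mathsf{SL}_i$ for the steppers, $\mathsf{P}_i$ for the probes, and $\mathsf{C}$ for all comparators. These classes get consecutive ranks in the following order:
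\[\stp,\ \mathsf{U}_0,\mathsf{SU}_0,\ \dots,\ \mathsf{U}_k,\mathsf{SU}_k,\ \mathsf{U}_{k+1},\ \mathsf{C},\ \mathsf{P}_k,\mathsf{L}_k,\ \mathsf{SL}_{k-1},\mathsf{P}_{k-1},\mathsf{L}_{k-1},\ \dots,\ \mathsf{SL}_0,\mathsf{P}_0,\mathsf{L}_0,\ \sbt.\]

A \textbf{child} of an upper object of level $i+1$ is an upper object of level $i$ that lies above it and has an entry tag. Children of lower objects are defined dually. The tile of a child is the tile in its tag.

\paragraph{Needs and claims.} A tester of level $i$ \emph{needs} certain tags on upper objects of level $i$ above it, and on lower objects of level $i$ below it. It also \emph{claims} a relation between $i$-rows for certain pairs (upper tag, lower tag). In the table, $s$ and $s'$ are entry tags.

\begin{center}
\begin{tabular}{llll}
\hline
Tester & Needs above & Needs below & Claims \\
\hline
upper stepper $(s,s')$ & $s'$ & $\aux$ & $=$ for $(s,\aux)$ \\
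 & & & $\Ver^{-1}$ for $(s',\aux)$ \\
lower stepper $(s,s')$ & $\aux$ & $s'$ & $=$ for $(\aux,s)$ \\
 & & & $\Ver$ for $(\aux,s')$ \\
comparator for $R$, & none & none & $\neq$ for all $(s,s')$ whose \\
\quad $R\in\{=,\Ver,\Ver^{-1}\}$ & & & \quad pair of tiles is not in $R$ \\
comparator for $\neq$, & $\wit$ & $\wit$ & $=$ for $(\wit,\wit)$ \\
\quad with tile $d$ & & & $\neq$ for $(s,\wit)$ if the tile of $s$ is not $d$ \\
 & & & $\neq$ for $(\wit,s')$ if the tile of $s'$ is $d$ \\
\hline
\end{tabular}
\end{center}

\paragraph{Rules.}
\begin{itemize}
\item[(R1)] There is an object of level $k+1$.
\item[(R2)] Every object of positive level has a child with a first tag.
\item[(R3)] Between an object of level $i+1$ and a child whose tag $s$ is not last, there is a stepper $(s,s')$ of level $i$ and of the same side, for some $s'$.
\item[(R4)] Every tester has the objects that it needs.
\item[(R5)] If an object has a first tag, its children have initial tiles. If it has a last tag, they have final tiles.
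\item[(R6)] Between a tester of level $i$ and a lower object of level $i$ below it, there is a probe recording their sorts.
\item[(R7)] Let an upper object $u$ lie above a probe $q$, both of level $i$. Suppose that the tester recorded by $q$ claims $R$ for the tag of $u$ and the tag of the recorded lower object. If $i>0$, there is a comparator of level $i-1$ for $R$ between $u$ and $q$. If $i=0$, the row of $u$ and the row of the recorded lower object stand in $R$.
\end{itemize}

Each item is a set of insertion rules. Items (R1), (R2) and (R4) use $\stp$ or $\sbt$ as an endpoint. Item (R5) and the case $i=0$ of (R7) use $Y=\emptyset$. Call the resulting system $\mathcal{S}(\DD,k)$. It is computable in time polynomial in the size of $\DD$ and $k$.

\begin{lemma} \label{lem:sound}
If $\mathcal{S}(\DD,k)$ has a solution, then $\DD$ has a run of width $n_k$. Every solution of $\mathcal{S}(\mathcal{C},k)$ has at least $2^{n_k}$ elements.
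\end{lemma}

\begin{proof}
Fix a solution. An object of level $0$ \emph{represents} the row in its sort. For $i<k$, an object of level $i+1$ \emph{represents} an $(i+1)$-row $w$ if, for every $j<n_{i+1}$, it has a child with tile $w_j$ that represents $\bar\jmath$. We do not assume that an object represents only one row. By (R5) and the choice of sorts, an object with a first tag represents only initial rows, and one with a last tag only final rows.

We prove two statements by induction on $i\leq k$.
\begin{itemize}
\item[$(A_i)$] Every object of level $i$ represents some $i$-row.
\item[$(B_i)$] Let $u>t>l$ be an upper object, a tester and a lower object, all of level $i$. If $t$ claims $R$ for the tags of $u$ and $l$, and these objects represent $w$ and $w'$, then $w\mathrel{R}w'$.
\end{itemize}

Statement $(A_0)$ is trivial, and $(B_0)$ follows from (R6) and (R7). Assume $(A_i)$ and $(B_i)$.

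\medskip
\noindent\emph{Listing children.} Let $f$ be an object of level $i+1$, where $i=k$ is allowed. We choose children $u_0,u_1,\dots$ of $f$, and rows $v_0,v_1,\dots$ that they represent. Let $u_0$ be a child with a first tag. Stop at $u_j$ if its tag $s$ is last. Otherwise (R3) gives a stepper $(s,s')$ between $f$ and $u_j$. By (R4), this stepper has an object $u_{j+1}$ with tag $s'$, which is a child of $f$ by transitivity. It also has an object with tag $\aux$ on the opposite side, representing some row $v$. By $(B_i)$, every row represented by $u_j$ equals $v$, and $v\mathrel{\Ver}v_{j+1}$. So $v_0,v_1,\dots$ is a run of $\DD_i$ of width $n_i$.

\medskip
\noindent\emph{Proof of $(A_{i+1})$ for $i<k$.} The run just found is the unique run of the counter. So $v_j=\bar\jmath$, and the list stops at $j=n_{i+1}-1$. By the conditions on tags, the tiles of the $u_j$ form an $(i+1)$-row. The object $f$ represents it.

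\medskip
\noindent\emph{Proof of $(B_{i+1})$ for $i<k$.} By (R6) and (R7), there is a comparator $t'$ of level $i$ for $R$ between $u$ and $l$. The children of $u$ are above $t'$, and those of $l$ are below it.

Let $R$ be $=$, $\Ver$ or $\Ver^{-1}$, and suppose $(w_j,w'_j)\notin R$ for some $j$. Take children of $u$ and $l$ that have the tiles $w_j$ and $w'_j$ and represent $\bar\jmath$. Then $(B_i)$ gives $\bar\jmath\neq\bar\jmath$, which is absurd. So $w\mathrel{R}w'$.

Let $R$ be $\neq$, and let $t'$ record the tile $d$. By (R4), $(A_i)$ and $(B_i)$, there are objects with tag $\wit$ above and below $t'$ that represent the same row $\bar\jmath$. The object $u$ has a child with tile $w_j$ representing $\bar\jmath$. Applying $(B_i)$ to this child and the lower witness shows that $w_j=d$. In the same way, the upper witness shows that $w'_j\neq d$. So $w\neq w'$.

\medskip
This completes the induction. Listing the children of the object given by (R1) yields a run of $\DD$ of width $n_k$. If $\DD=\mathcal{C}$, this run has $2^{n_k}$ distinct rows. Each listed child before the last represents only one row, so the listed children are distinct.
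\end{proof}

\begin{lemma} \label{lem:complete}
If $\DD$ has a run of width $n_k$, then $\mathcal{S}(\DD,k)$ has a solution.
\end{lemma}

\begin{proof}
We build a finite graph whose edges go from smaller to greater rank, and let $x>y$ mean that there is a nonempty path from $x$ to $y$. The greatest and least elements are added at the end.

\medskip
\noindent\emph{Objects.} Take one object for each side, level $i\leq k$, tag of level $i$ and $i$-row, provided that the row is initial if the tag is first, and final if the tag is last. Take one object $f^*$ of level $k+1$.

Each object $f$ of level $i+1$ gets a \emph{list} $u_0,u_1,\dots$ of objects of level $i$ on its side. If $f$ has the row $w$, then for $j<n_{i+1}$ the object $u_j$ has the row $\bar\jmath$ and the tile $w_j$. If $f=f^*$, the rows of the $u_j$ are those of the given run. In both cases $u_j$ has the parity of $j$, is first exactly if $j=0$, and is last exactly if it ends the list. Join $f$ by an edge to each $u_j$.

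\medskip
\noindent\emph{Steppers.} For each $f$ and each distinct pair $(u_j,u_{j+1})$ in its list, add a new stepper recording their tags. There are finitely many such pairs, even if the list is infinite. Join the stepper to $f$, to $u_j$, to $u_{j+1}$, and to the object of the opposite side that has the tag $\aux$ and the same level and row as $u_j$.

\medskip
\noindent\emph{Probes and comparators.} For $i=k,k-1,\dots,0$, carry out the following \emph{stage $i$}. For each tester $t$ and lower object $l<t$, both of level $i$, add a new probe $q$ recording their sorts, with $t>q>l$. If $i>0$, consider each upper object $u>t$ of level $i$ such that $t$ claims some $R$ for the tags of $u$ and $l$. Add a new comparator $t'$ of level $i-1$ for $R$, with $u>t'>q$. If $R$ is $\neq$, choose a position $j$ at which the rows of $u$ and $l$ differ. Let $t'$ record the tile of the row of $u$ at $j$, and join $t'$ to the upper and the lower object of level $i-1$ with tag $\wit$ and row $\bar\jmath$.

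\medskip
Call a tester of level $i$ \emph{correct} if its claims hold for the rows of all upper objects of level $i$ above it and all lower objects of level $i$ below it. We show by downward induction that the testers of level $i$ are correct when stage $i$ begins. This also guarantees that the position $j$ above exists.

When stage $i$ begins, there are no probes of level at most $i$ and no comparators of level less than $i$. So an object of level $i$ with tag $\aux$ is joined only to steppers of level $i$ of the opposite side. These all have the same rank. Hence a stepper of level $i$ is comparable with just one such object of the opposite side, namely its own. On its own side, the only objects of level $i$ comparable with it are $u_j$ and $u_{j+1}$. Their tags differ in parity. So the stepper is correct.

Next take a comparator of level $i$, made for $u$, $l$ and $R$ at stage $i+1$. The upper objects of level $i$ above it are those in the list of $u$, and its upper witness if it has one. The same holds below it with $l$. The rows of $u$ and $l$ stand in $R$, by the inductive hypothesis. If $R$ is $=$, $\Ver$ or $\Ver^{-1}$, then two tiles that are not in $R$ must come from different positions. If $R$ is $\neq$, the claims hold by the choice of $j$ and of the recorded tile. So the comparator is correct.

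Stage $i$ and the later stages do not change which objects of level $i$ lie above or below a tester of level $i$. Indeed, a comparator of level less than $i$ is entered only from upper objects of level at most $i$, and its outgoing edges lead to ranks at least that of $\mathsf{P}_i$. So it is incomparable with every tester of level $i$. A path from such a tester can therefore enter a probe of level $i$ only from the probe's own tester, which was already above the probe's lower object. Probes of smaller level have greater rank than $\mathsf{L}_i$.

It follows that (R6) holds. The upper objects of level $i$ above a probe of level $i$ are just those above its tester, since the only such object above a comparator made for $u$ is $u$ itself. So (R7) holds, by construction for $i>0$ and by correctness for $i=0$. Finally, the children of each object are exactly the members of its list. Together with the edges to the needed objects, this gives (R1)--(R5).
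\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hard}]
Combine Fact \ref{fact:domino} with Lemmas \ref{lem:sound}, \ref{lem:complete} and \ref{lem:ins}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:many}]
Let $\psi$ be the formula that Lemma \ref{lem:ins} assigns to $\mathcal{S}(\mathcal{C},k)$. This system has $O(k)$ ranks, so $\psi^\bullet$ has polynomial length and depth $O(k)$. It is satisfiable by Lemmas \ref{lem:complete}, \ref{lem:ins} and \ref{lem:bullet}(1). If it is true under a context with $N$ premises, then $2^{N+1}\geq2^{\tow(k)}$ by Lemmas \ref{lem:bullet}(2), \ref{lem:ins} and \ref{lem:sound}.
\end{proof}

\subsection{Proofs about the two neighboring semantics}
\label{app:variants}

\begin{proof}[Proof of Theorem \ref{thm:variants}]
It suffices to prove Theorem \ref{thm:trans} for each variant.

\medskip
\noindent\emph{The realistic variant.} In $\phi^\circ$, replace the conjunct $\rd{\{a\}}\top$ by $a$. It then says that some world of color $a$ satisfies all premises. For the other direction, the triple in Lemma \ref{lem:bullet}(1) is already realistic.

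\medskip
\noindent\emph{The priority variant.} Lemma \ref{lem:dagger} holds with the contexts $((W),S)$ and $((X,W),S)$ in place of $S$ and $S\cup\{X\}$. The proof is the same, because each antecedent in $\psi^\dagger$ is disjoint from the stored proposition other than $W$, and so erases it. The outer $\Diamond$ of $\psi^\bullet$ leads to a context $((W),S)$ with $S$ consistent. So Lemma \ref{lem:bullet} holds as well.

For the other direction, use the colors of Section \ref{app:to}. Let $Z\subseteq K$ be the set of valuations realized in the model. A Boolean combination $\zeta_Z$ of the formulas $\rd{\{a\}}\top$ expresses that this set is $Z$. Represent $\vec X$ by a sequence $\vec B$ of subsets of $Z$. Then $\vec B*\alpha$ and its intersection $G$ can be computed from $\vec B$, $\alpha$ and $Z$.

Define $\tr_Z$ on atoms and connectives as before. Let $\tr_Z([\alpha]\chi,\vec B,a)$ be $\top$ if $\hat\alpha\cap Z=\emptyset$, and otherwise
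\[\rb{G}\bigwedge_{b\in G}\big(b\to\tr_Z(\chi,\vec B*\alpha,b)\big).\]
This transcribes the truth condition, so by induction $\chi$ holds under $(\vec X,S)$ at $w$ if and only if $S\models\tr_Z(\chi,\vec B,\kappa w)$. By Theorem \ref{thm:rep}, $\phi$ is satisfiable if and only if
\[\bigvee_{Z\subseteq K}\ \bigvee_{a\in Z}\big(\zeta_Z\land\tr_Z(\phi,(\,),a)\big)\]
is satisfiable in an information model. This formula is computable in elementary time.
\end{proof}

\end{document}
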